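# Theory of Noise-Induced Locking in Multi-Agent Systems with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether averaging over the strategy allocation makes all histories equally frequent in the Minority Game at large memory $m$. We treat the original game (real histories, $\pm1$ points, Full Strategy Space) with a fixed odd number $N\ge3$ of agents holding $S\ge2$ strategies each. Time tends to infinity first, and then $m$. The answer depends on the noise. With a fixed tie-breaking rule, the averaged distribution of histories, rescaled to $[0,1]$, converges weakly to the uniform one. With the usual coin-toss rule, the game locks onto any prescribed periodic pattern with probability bounded away from zero, so every periodic history keeps a finite weight. With thermal strategy choice we find the limiting locking probability exactly. It is exponentially small in $N$.

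## 1 Introduction

Populations of adaptive agents competing for a limited resource are among the simplest Complex Systems. The standard examples are Arthur's El Farol Problem [1] and its binary form, the Minority Game [2]. Agents in these games react to a history of outcomes which they themselves produce. Any theory of their fluctuations must therefore say how often each history occurs.

In their account of the Crowd-Anticrowd theory of B-A-R (Binary Agent Resource) systems, Johnson, Choe, Gourley, Jarrett and Hui [3] make two remarks which bear on this. One is that at large memory the histories become equally frequent once the strategy allocation is averaged over. The other is that stochastic elements, such as tie-breaks and thermal strategy choice, tend to destroy deterministic cycles. Both fit the familiar picture in which the game at large memory resembles $N$ independent coin tosses [4,5]. Challet and Marsili [6] showed that the frequencies are unequal for a *given* allocation, but the corrections in their expansion average to zero over the disorder. Jefferies, Hart and Johnson [7] studied how coin tosses perturb the deterministic dynamics. We know of no work which examines the *averaged* frequencies, or which treats the infinite-time game rigorously as $m\to\infty$ at fixed $N$.

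In this paper we do so, for strategies drawn from the Full Strategy Space. We find that the two remarks work against each other. Without noise, the game enters a cycle of length about $2^{m/2}$, and this cycle has coin-toss statistics. Noise releases the game from such cycles. It can then explore history space and find a *short* cycle which it cannot leave.

## 2 B-A-R Systems with Long Memory

Fix an odd $N\ge3$ and $S\ge2$. The history $\mu[t]\in\{0,\dots,P-1\}$, with $P=2^m$, consists of the last $m$ outcomes, the oldest being the leading binary digit. Strategy $s$ of agent $i$ prescribes an action $a_{is}^\mu=\pm1$. We call $\omega(\mu)=(a^\mu_{is})_{i,s}$ the *column* at $\mu$. In the Full Strategy Space the columns are independent and uniform on $\{\pm1\}^{NS}$.

At each step every agent plays one strategy, and the excess demand $D[t]$ is the sum of the actions. The outcome is 1 if $D[t]>0$ and 0 otherwise. The winning action is $w=-\operatorname{sgn}D[t]$, and the strategies receive the vector of virtual points $b[t]=w\,\omega(\mu[t])$. Scores start at zero and $\mu[0]$ is uniform. We compare three rules of choice.

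* **Fixed rule.** Each agent plays a top-scoring strategy, taking the lowest index in a tie.
* **Coin-toss rule.** Ties are broken uniformly at random. This is the standard game.
* **Thermal rule.** With a fixed probability $\theta\in(0,1]$ an agent plays one of its $S$ strategies chosen uniformly. Otherwise it uses the coin-toss rule. This is a constant-probability version [8] of the Thermal Minority Game [9].

Random choices are independent across agents and time.

Take $t$ uniform in $\{0,\dots,T-1\}$ and consider the law of $\mu[t]/P$, averaged over all randomness including the allocation. A *limit law* is any weak limit point obtained by sending first $T$ and then $m$ to infinity. We write $\sigma^2$ for the time-averaged variance of $D$ in one run. The statement $\sigma^2\to N$ means that its upper and lower limits in $T$ both tend to $N$ in probability. "With high probability" (w.h.p.) refers to $m\to\infty$.

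The history moves on the de Bruijn graph. A *cycle* $C$ is a cyclic binary word of least period $|C|$. For large $m$ it traces a simple cycle in this graph. The game *locks onto* $C$ if its outcomes eventually repeat $C$ for ever. Let $\nu_C$ be the uniform law on the $|C|$ points of $[0,1]$ whose binary expansions repeat $C$. Let $\Gamma=\Gamma(d_0)$ be the set of histories on cycles of length at most $d_0$. Its size is independent of $m$ for large $m$.

We use three elementary facts.

**(F1)** A word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$ [10]. In particular, distinct cycles whose lengths sum to at most $m$ are disjoint.

**(F2)** After leaving $C$, the game needs at least $m-|C|$ steps to return, since the violation of periodicity must leave the memory.

**(F3)** Suppose that each of $j$ constraints requires two different members of a family of independent fair bits to be equal, or to be unequal. If no bit occurs in more than two constraints, they all hold with probability at most $2^{-j/2}$. Indeed the constraints form paths and cycles, so a spanning forest contains at least half of them.

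## 3 Fresh-History Formalism

The state of the game is $(\mu,U)$, where $U$ lists the halved score differences between strategies of the same agent. There are fewer than $Q=NS^2$ of these. They are integers and change by at most one per step. Write $\|U\|$ for their largest modulus.

For a given allocation, a path is *possible* from a state if it has positive probability. A step with point vector $b$ is possible exactly when the rule allows the agents to play strategies whose points have negative sum. A step is a *fork* if both outcomes are possible. Every possible outcome has probability at least some $\epsilon_0>0$, independent of $m$ and of the state.

The *fresh game* is the game in which a new independent column is drawn at every step. Averaged over allocations, the real game agrees with it until a history is repeated. In the fresh game $D[t]$ is a sum of $N$ fair signs, independent of the past. Negating a column reverses the outcome but preserves $b$. Hence **the outcomes of the fresh game are independent fair bits, independent of the process $(U,b)$**. Likewise, in the real game the outcomes at successive first visits to histories are independent fair bits.

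A *test* is a bounded function $F_t$ of the steps $t,\dots,t+k-1$, the same for all $t$ and $m$, whose mean in the fresh game is at most zero from every $U$. It may depend on the columns, on the agents' choices, and on the entries of $U$ truncated at a fixed level. The first $n$ steps, and the values of a test on them, depend on the initial $U$ only through one of $O(n^Q)$ truncation classes.

We first quantify the restoring force due to an agent's own market impact (compare [7]).

**Lemma 1.** *(a) Under the fixed and coin-toss rules, the fresh chain $U$ is irreducible and aperiodic. Its passage time to $0$ from any given state has an exponential tail.*

*(b) Under the coin-toss rule there are a function $V\ge0$, a finite set $\Lambda\ni0$ and a constant $A$ such that*
$$f_t=V(U[t+1])-V(U[t])+1-A\,\mathbf 1\{\text{step }t\text{ is marked}\}\tag{1}$$
*is a test. Here a step is marked if it is a fork and $U[t]\in\Lambda$.*

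*(c) Under the coin-toss rule there is an $\ell$ such that $\ell$ independent uniform point vectors form a possible sequence from $U=0$ to $U=0$ with probability $q\in(2^{-\ell},1)$.*

*Proof.* If $N-1$ agents lose with all their strategies, the remaining agent can receive any point vector. This gives irreducibility and aperiodicity.

In the fresh game a played strategy has mean points $-\kappa$, where $\kappa=\mathbb E|D|/N>0$. An unplayed strategy has mean zero. Let $u_{is}$ be the halved scores. Let $\phi$ be even, with $\phi(0)=0$ and $\phi'(x)=\min(x,R)$ for $x\ge0$. Put
$$V_1=\sum_i\Big(\max_su_{is}-\frac1S\sum_su_{is}\Big),\qquad V_2=\sum_i\sum_{s<s'}\phi(u_{is}-u_{is'}).$$
Since $\phi''\le1$, we have $\mathbb E\,\Delta V_2\le Q-\frac\kappa2\min(\|U\|,R)$. Always $|\Delta V_1|\le N$. If no agent has a tie at the top, each played strategy is still weakly on top after the step, so $\mathbb E\,\Delta V_1\le-\kappa/2$.

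Take $V=V_2+BV_1$ with $B=2(Q+1)/\kappa$ and an integer $R\ge2(Q+BN+1)/\kappa$. Then $\mathbb E\,\Delta V\le-1$ outside
$$\Lambda=\{U:\ \|U\|<R\text{ and some agent has a tie at the top}\}.$$
The increments of $V$ are bounded and depend only on $b$ and on $U$ truncated at $R+1$. The standard drift criterion [11] gives (a).

For $U\in\Lambda$, consider a column in which two tied top strategies of one agent disagree, while the other agents split evenly whatever they play. This is a fork, so forks have probability at least $2^{-NS}$ on $\Lambda$. A large $A$ gives (b).

Let $\pi_t$ be the probability, as a function of $U[t]$ and $b[t]$, that the rule selects strategies whose points have negative sum. The fresh game draws $b[t]$ with density $2\pi_t$ relative to the uniform law. Hence
$$2^\ell q=\mathbb E_{\rm fresh}\Big[\prod_{t<\ell}\pi_t^{-1};\ U[\ell]=0\Big].$$
At a fork $\pi_t\le1-\epsilon_0$. The number of forks tends to infinity almost surely, and $\Pr(U[\ell]=0)$ has a positive limit. So $2^\ell q\to\infty$. Finally $q<1$, since a step in which every strategy wins is impossible. ∎

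We now compare the real and fresh games over blocks of
$$L=\lfloor P^\delta\rfloor\text{ steps},\qquad\delta=\frac1{32(Q+5)}.$$
A *closure* is a step along an edge not yet used in the block, to a history already visited in the block. The next lemma is an analogue of the "at most one cycle" property used for walks on sparse random digraphs [12]. Its treatment of overlapping words, and that in Theorem 4, follow the spirit of Arratia, Canfield and Hales's work on random shift registers [13].

**Lemma 2.** *Under each rule, w.h.p. the allocation is such that, from every state, a block contains two closures with probability at most $P^{-1/16}$.*

*Proof.* Up to its first closure, the block visits distinct histories $v_0,\dots,v_{n-1}$ and then $v_n=v_i$. Write $v_j=y_j\cdots y_{j+m-1}$, where the word $y$ is continued with period $d=n-i$ from position $i$. It is determined by $y_0,\dots,y_{n-1}$.

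If a second closure occurs, the game first leaves the cycle at some $v_k$, with outcome $\bar y_{k+m}=1-y_{k+m}$. It then produces outcomes $x_1,\dots,x_{s-1}$ at new histories and arrives at an old history $z$.

Prescribing the letters $y$ and $x$ fixes the starting history and the outcomes at $n+s-1$ first visits. So for fixed $U$, the probability *summed over starting histories* is at most the probability of the required coincidence when these $n+s-1$ letters are fair. There are at most $L^5$ choices of $n,i,k,s$ and the index of $z$. We bound the probability for each by $2^{-r}$, where $r=\lfloor m/8\rfloor$.

If $s>r$, the last $r$ letters of $z$ are letters $x$, each forced by an earlier letter.

If $s\le r$, then whether $z$ was first visited before or after the exit, its index determines an $l$ such that
$$y_{l+j}=y_{k+s+j}\quad(0\le j<m-s),\qquad y_{l+m-s}\ne y_{k+m}.$$
If $l+r\le i$, this forces $r$ letters preceding the periodic part. Otherwise two positions in the periodic part agree for at least $4r$ letters and later disagree. That is impossible if $d\le4r$ or if the positions are congruent modulo $d$. In the remaining case (F3) gives probability at most $2^{-2r}$.

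The total over starting histories and truncation classes is $O(L^{Q+5}P^{-1/8})=O(P^{-3/32})$. Markov's inequality completes the proof. ∎

Under the two noisy rules, every fork between the first closure and the exit causes the exit with probability at least $\epsilon_0$. Unless there is a second closure, all other steps are first visits. So for the allocations of Lemma 2, uniformly over starting states and sets $H$ of histories,
$$\mathbb E\,[\text{number of forks at histories in }H\text{ during a block}]\le|H|+o(L).\tag{2}$$

**Lemma 3.** *Take any of the three rules, a test $F$ and $\epsilon>0$, and let $d_0$ be sufficiently large. With probability at least $1-\epsilon-o(1)$, the allocation is such that from every state, almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}F_t\,\mathbf 1\{\mu[t]\notin\Gamma(d_0)\}\le\epsilon.\tag{3}$$
*This remains true conditionally on any prescribed columns on $\Gamma(d_0)$.*

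*Proof.* We may assume $|F|\le1$. Azuma's inequality, applied in each residue class modulo $k$, gives
$$\Pr{}_{\rm fresh}\Big(\sum_{t\le n-k}F_t>x\Big)\le ke^{-cx^2/n}.\tag{4}$$
Call $n\le L$ consecutive steps a *bad segment* if they start from distinct histories and this sum exceeds $L^{2/3}$. By (4), a union bound and Markov's inequality, w.h.p. a bad segment starts from any given state with probability at most $1/P$.

Call $d$ steps a *bad turn* if they go once round a simple cycle and the sum exceeds $\epsilon d/5$. Given $d$ outcomes, exactly one starting history returns to itself. So the averaged probability of a bad turn, summed over starting histories and classes, is $O(d^Qe^{-c'd})$. Except with probability
$$\sum_{d>d_0}O(d^{Q+3}e^{-c'd})\le\epsilon,$$
the allocation is therefore such that a bad turn of length $d$ starts from any state with probability at most $d^{-3}$, for all $d>d_0$.

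By (F1), the events with $d\le m/2$ do not involve columns on $\Gamma$. All other exceptional events have total probability $o(1)$. Prescribing the columns on $\Gamma$ is an event of constant probability, so the same bounds hold conditionally.

A block with at most one closure consists of at most two segments with distinct histories, together with complete turns of one cycle. We bound their expected contributions to the sum in (3).

* The segments, and blocks with two closures, contribute $o(L)$.
* Turns of length at most $d_0$ contribute nothing.
* A longer turn which is not bad contributes at most $\epsilon d/5+k+|\Gamma|\mathbf 1\{d>m/2\}\le3\epsilon d/5$.
* Longer bad turns contribute at most $L\sum_{d>d_0}d^{-2}\le\epsilon L/5$.

Thus from every state the expected sum over a block is at most $4\epsilon L/5+o(L)$. The strong law for bounded martingale differences, applied to successive blocks, gives (3). ∎

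**Theorem 1.** *Under each of the three rules, every limit law has the form*
$$\lambda\,\mathrm{Leb}+\sum_Cc_C\,\nu_C,\qquad\lambda=1-\sum_Cc_C,\tag{5}$$
*where $\mathrm{Leb}$ is the uniform law on $[0,1]$ and $c_C$ is the limiting mean fraction of time spent on $C$.*

*Proof.* Pass to subsequences along which these fractions, and the mean frequencies of all finite outcome words, converge. For a word $x$ of length $k$, apply Lemma 3 to the tests
$$\pm\big(\mathbf 1\{\text{the next }k\text{ outcomes are }x\}-2^{-k}\big).$$
By (F2), the times at which the game is on $C$ but leaves within $k$ steps have density $O(1/m)$. So the limiting frequency of $x$ is within $O(\epsilon)$ of its frequency under the mixture in which each cycle with $|C|\le d_0$ has weight $c_C$ and fair bits have the rest. Let $d_0\to\infty$ and then $\epsilon\to0$. The leading digits of $\mu[t+m]/P$ are the outcomes from time $t$ onward, which gives (5). ∎

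It remains to decide whether the game can find a given short cycle. For the rest of this section take the coin-toss or thermal rule, and fix $C$ with $|C|\le d_0$.

Under the thermal rule the possible steps do not depend on $U$. An outcome is forced exactly when a majority of agents prescribe the corresponding action with all their strategies. Each of the two outcomes is therefore forced with probability
$$p=\Pr\big(\mathrm{Bin}(N,2^{-S})>N/2\big)<\tfrac12.$$
For this rule put $\chi=p/(1-p)$, $\ell=1$, $q=1-p$ and $\Lambda=\{0\}$, and ignore every requirement below that $U$ should return to $0$.

Let $\eta=\delta/8$ and $g=\lceil P^{1-2\eta}\rceil$. A *route* from a history $\alpha$ is a path of at most $m^2$ steps such that:

* it is possible from the state $(\alpha,0)$;
* it ends on $C$ and avoids $\Gamma$ before that;
* the first $\lfloor\eta m\rfloor$ letters of its word (that is, $\alpha$ followed by the outcomes) do not recur at a later position.

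Let $X(\omega)$ be the number of histories which have a route. It does not depend on the columns on $\Gamma$.

**Lemma 4.** *We have $\Pr(X\ge2g)\ge\zeta_C-o(1)$, where $\zeta_C>0$ does not depend on $d_0$. Under the thermal rule, $\zeta_C=1-\chi^{|C|}$.*

*Proof.* Unfold the paths into $C$ as a forest. The roots are the histories of $C$. Each root has one child, its predecessor off $C$. Every other node has two children, its two predecessors. We generate the forest in two independent stages. First give each non-root node an independent uniform point vector. Then give each pair of siblings the letters 0 and 1 in random order. A node's history is its letter followed by the first $m-1$ letters of its parent's history.

Declare the roots alive. A node $\ell$ levels below an alive node is alive if the $\ell$ steps from it towards the root form a possible sequence from $U=0$ to $U=0$. After the first generation this is a Galton–Watson process with bounded offspring and mean $\gamma=2^\ell q>1$. Let $\zeta_C$ be its survival probability. Under the thermal rule, the branch at each root dies with probability equal to the smaller solution of $x=p+(1-p)x^2$, namely $\chi$.

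Let $h$ be the largest integer with $\gamma^h\le P^{1-\eta}$. The *leaves* are the alive nodes at depth $h\ell=O(m)$. By the Kesten–Stigum theorem [14], the population divided by its mean has a positive limit almost surely on survival. So there are at least $4g$ leaves with probability $\zeta_C-o(1)$.

Call a node *inspected* if it lies at most $\ell$ levels below an alive node of depth less than $h\ell$. By Markov's inequality, w.h.p. at most $m^2\gamma^{j/\ell}$ inspected nodes have depth at most $j$, for every $j\le h\ell$. Fix point vectors with these properties, and reveal the letters.

At depth $j\le m/2$, the longest suffix of a node's history with period $|C|$ has length exactly $m-j$. Such nodes therefore have distinct histories. By (F1), only the roots among them lie in $\Gamma$.

Two distinct nodes whose larger depth is $j>m/2$ have the same history with probability at most $2^{1-\min(m,j)}$. For unequal depths, reveal the letters in order of increasing depth. For equal depths, the letters compared are independent, unless two of them belong to siblings, in which case they differ.

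Consequently, the probability that a node on the path from a given leaf shares its history with another inspected node is at most
$$m^{O(1)}\sum_{m/2<j\le h\ell}\gamma^{j/\ell}2^{-\min(m,j)}\le m^{O(1)}\big(q^{m/2\ell}+P^{-\eta}\big)=o(1).$$
The path meets $\Gamma$ early with probability $O(m2^{-m/2})$. It repeats its prefix with probability $O(m2^{-\eta m})$. Hence w.h.p. at least half the leaves have none of these defects.

Finally, go through the inspected non-root nodes in order of depth. Give each history, at its first appearance, the column $wb$, where $b$ is the node's point vector and $w$ is the winning action leading to its parent. Fill the other columns independently. Whether a node is inspected depends only on smaller depths, so the resulting allocation is uniform. The leaves without defects are distinct histories with routes. ∎

Call $\mu$ *cut off* if, for some $U\in\Lambda$, no possible path leads from $(\mu,U)$ to $C$.

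**Lemma 5.** *W.h.p., either $X<2g$ or at most $P^{7\eta}$ histories are cut off.*

*Proof.* Fix $U\in\Lambda$ and take $\mu$ uniform. Put $n=\lceil mP/g\rceil$ and $M=nm^3$. Run the fresh game from $(\mu,U)$ until it has met $n$ forks with $U=0$. At each of these, also follow the other outcome. Continue this side branch with fresh columns for $m$ steps, and then until $U=0$. Call the resulting tree the *comb*. No column is drawn at the tips $\alpha_1,\dots,\alpha_n$ of the side branches.

Abandon the construction if it needs more than $M$ columns. The waiting times involved have exponential tails, so this has probability $O(1/P)$.

Given the point vectors, the outcomes in the comb are independent fair bits, except that the two outcomes at a branch point are complementary. So each node has a uniform history, and two nodes have the same history with probability at most $1/P$. The tips are independent.

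Take an independent allocation $\omega'$. Overwrite it with the columns of the comb, using the first one drawn if a history is repeated. The result $\omega$ is a uniform allocation, independent of $\mu$. Write $X=X(\omega)$ and $X'=X(\omega')$, and fix one $\omega'$-route for each history which has one.

Each such route is overwritten somewhere with probability at most $m^2M/P$. So $\mathbb E(X'-X)_+\le m^2M$. Since $\mathbb EX=\mathbb EX'$, the same bound holds for $\mathbb E(X-X')_+$. Thus
$$\Pr(X\ge2g,\ X'<g)\le m^2M/g.$$
If $X'\ge g$, some tip has an $\omega'$-route, except with probability $(1-g/P)^n\le e^{-m}$.

We must also check that this route survives the overwriting. Condition on $\omega'$, the point vectors and a tip $\alpha_j$. A node shares letters with $\alpha_j$ only if it precedes it by $s<m$ steps on its side branch. If $m-s\ge\lfloor\eta m\rfloor$, the node's history contains the prefix of $\alpha_j$ at a positive offset, so it is not on the route. Every other node has at least $(1-\eta)m$ letters which are still fair. It therefore overwrites a column of the route with probability at most $m^2P^{\eta-1}$.

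If none of these failures occurs, then in $\omega$ the game can follow the comb to a tip and the route to $C$. The probability that $X\ge2g$ and $(\mu,U)$ cannot reach $C$ is therefore at most
$$O(1/P)+M^2/P+m^2M/g+e^{-m}+nMm^2P^{\eta-1}\le P^{6\eta-1}$$
for large $m$. Sum over $\mu$ and $U\in\Lambda$, and apply Markov's inequality. ∎

## 4 Implementation for the Three Rules

We begin with the standard game.

**Theorem 2.** *Under the coin-toss rule, for every cycle $C$,*
$$\liminf_{m\to\infty}\Pr(\text{the game locks onto }C)>0.$$
*In every limit law (5), $\lambda>0$ and every $c_C>0$. The events $\sigma^2=1$ and $\sigma^2=N^2$ both have probability bounded away from zero as $m\to\infty$.*

*Proof.* Take $\epsilon=\min(1/4,\zeta_C/2)$. Choose $d_0\ge|C|$ as in Lemma 3 for the test (1). Let $\mathcal B$ be an event prescribing the columns on $\Gamma$ so that:

* at each history of $C$, the outcome which stays on $C$ is forced for every $U$;
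* at each other history of $\Gamma$, the outcome which leaves its cycle is forced for every $U$.

Then $\Pr(\mathcal B)=2^{-NS|\Gamma|}$ is independent of $m$. Given $\mathcal B$, Lemmas 2–5 show that, with probability at least $\zeta_C/2-o(1)$, both (2) and (3) hold and at most $P^{7\eta}$ histories are cut off. Fix such an allocation, with $m$ large.

By (F2), a run which never meets $C$ spends a fraction $O(1/m)$ of its time in $\Gamma$. Also
$$\sum_{t<T}f_t\ge T-V(U[0])-A\cdot\#\{\text{marked steps before }T\}.$$
So (3) gives the following. From any state, almost surely,
$$\text{the run meets }C,\text{ or its marked steps have lower density at least }1/(2A).\tag{6}$$

Suppose that some state cannot reach $C$. In a run from that state, every marked step is a fork at a cut-off history. Since $P^{7\eta}=o(L)$, (2) shows that such steps have expected density $o(1)$. By Fatou's lemma this contradicts (6). Hence every state can reach $C$.

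There are only finitely many states with $U\in\Lambda$. A run with infinitely many marked steps therefore meets $C$ almost surely. Together with (6), this shows that the game meets $C$ almost surely, and it then stays there. The locking probability is thus at least $\Pr(\mathcal B)\zeta_C/2-o(1)$, and $c_C>0$.

For the variance, take $C=01$. Choose its two columns so that the strategies of each agent agree and the demand alternates between $\pm1$, or between $\pm N$.

Finally, let $\mathcal B$ instead force the game off *every* cycle in $\Gamma$. As before, with probability at least $\Pr(\mathcal B)/2$ the marked steps have lower density at least $1/(2A)$. For any fixed $d_1$, (2) shows that those in $\Gamma(d_1)$ have expected density $o(1)$. Hence $\sum_{|C|\le d_1}c_C\le1-\Pr(\mathcal B)/(4A)$ for every $d_1$, which gives $\lambda>0$. ∎

In particular, the averaged frequency of the history $00\cdots0$ does not decay like $2^{-m}$. It does not tend to zero at all. Every limit law is a flat background together with an atom at each rational in $[0,1]$ with odd denominator. For thermal noise we can compute the total weight of the atoms.

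**Theorem 3.** *Under the thermal rule, for every fixed $\theta\in(0,1]$, the probability that the outcomes are eventually periodic tends to $1-\lambda_*$, where*
$$\lambda_*=\prod_C\left[1-p^{|C|}\left(1-\Big(\frac p{1-p}\Big)^{|C|}\right)\right]\tag{7}$$
*and the product runs over all cycles. Every limit law has $\lambda=\lambda_*$. Conditionally on the outcomes not being eventually periodic, $\sigma^2\to N$.*

*Proof.* Call a simple cycle of the graph a *trap* if all its steps are forced. Almost surely, a run with infinitely many forks follows none of the countably many eventually periodic sequences. So, almost surely, the outcomes are eventually periodic exactly when the game enters a trap. The expected number of traps longer than $d_0$ is at most $\sum_{d>d_0}(2p)^d$.

A cycle which is not a trap is left with probability at least $\epsilon_0$ in each turn. By (F2), a run which is never trapped almost surely spends a fraction $O(1/m)$ of its time in $\Gamma$. Apply Lemma 3, with a small $\epsilon$, to the test $1-2p-\mathbf 1\{\text{fork}\}$. Outside a set of allocations of probability $\epsilon+o(1)$, the forks of such a run have lower density at least $(1-2p)/2$, from any starting state.

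Let $E_{C,j}$ be the event that some possible path of $j$ steps meets $C$ at its end and not before. For fixed $j$ and large $m$, this is the event that the branching process of Lemma 4 survives for $j$ generations. Its probability decreases to $\zeta_C$ as $j\to\infty$. It contains $\{X\ge2g\}$, so by Lemma 4 the two events differ by a probability which vanishes as $m\to\infty$ and then $j\to\infty$.

Suppose that $C$ is a trap with $|C|\le d_0$ and $X\ge2g$. If some history could reach no trap, a run from it would have forks of lower density at least $(1-2p)/2$, all at cut-off histories. Outside the exceptional sets, this contradicts (2) and Lemma 5. So every history can reach a trap. Possible steps have probability at least $\epsilon_0$ whatever the scores, so the game is trapped almost surely.

Conversely, if the game enters $C$ although $E_{C,j}$ fails, it started within $j$ steps of $C$. This has probability $O(1/P)$.

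For fixed $j$ and $d_0$ and large $m$, the events "$C$ is a trap" and $E_{C,j}$, over all $|C|\le d_0$, involve disjoint sets of columns by (F1). They are therefore independent. Let $m\to\infty$, then $j\to\infty$, then $d_0\to\infty$ and $\epsilon\to0$. This gives (7).

Trapped runs eventually spend all their time on one cycle, whose length is bounded in probability. The other runs spend a fraction $O(1/m)$ on each fixed cycle. Hence $\lambda=\lambda_*$. For those other runs, Lemma 3 with the tests $\pm D$ and $\pm(D^2-N)$ gives $\sigma^2\to N$. ∎

Equation (7) has a direct reading. The factor $p^{|C|}$ is the chance that $C$ cannot be left. The factor $1-\chi^{|C|}$ is the chance that it can be entered from far away. The noise level does not appear. The cyclotomic identity $\prod_C(1-p^{|C|})=1-2p$ gives $1-\lambda_*\le2p$, and the two cycles of length one show that $1-\lambda_*\sim2p$ as $N\to\infty$. For $S=2$, the limiting locking probability is about $0.26$ at $N=3$, and below $10^{-7}$ at $N=101$.

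We finally remove the noise.

**Theorem 4.** *Under the fixed rule, for every $\epsilon>0$, w.h.p. the outcomes are eventually periodic with least period between $P^{1/2-\epsilon}$ and $P^{1/2+\epsilon}$. The only limit law is $\mathrm{Leb}$, and $\sigma^2\to N$.*

*Proof.* Assume $\epsilon<1/4$. Fix $J$ and put $n=\lceil m^2\sqrt P\rceil$. Take $J$ independent fresh games started at $U=0$, with outcome words $y^1,\dots,y^J$. The *window* at the place $(j,t)$, for $t\ge m$, consists of the $m$ outcomes preceding step $t$ of game $j$.

Define $\tau_1,\dots,\tau_J$ in turn. Let $\tau_j$ be the first $t$ whose window repeats that of an earlier place $\beta_j$. Earlier places are those $(j,t')$ with $t'<t$, and those $(i,t')$ with $i<j$ and $t'<\tau_i$. The birthday bound for disjoint windows shows that w.h.p. all $\tau_j\le n$.

There are at most $m^{O(1)}P^J$ choices of all these places. For each choice, the $J$ window equalities have probability $P^{-J}$, since every letter of a later window is forced by an earlier letter. This has two consequences. First, w.h.p. any two of the places $(j,0)$, $(j,\tau_j)$, $\beta_j$ $(1\le j\le J)$ which lie in the same game are at least $P^{1/2-\epsilon}$ apart. Second, we may neglect any event whose probability given the equalities is $O(P^{-1/4})$, uniformly over such separated places.

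We build the real game from *stretches* of new histories. Stretch $j$ uses the outcomes $y^j$ and arrives after $\tau_j$ steps at the history of $\beta_j$. If $U$ is then the same as at the first visit, the game is periodic. Otherwise, as shown below, w.h.p. it follows the old stretch for some $e_j\le m$ steps and then takes the opposite outcome. Stretch $j+1$ starts there.

The first $m$ histories of stretch $j+1$ are *spliced*. Each consists of letters near $\beta_j$, one reversed letter, and a prefix of $y^{j+1}$. The first $m$ histories of stretch 1 are spliced from $\mu[0]$ and $y^1$. We check that all spliced histories are new, for all $m^{O(1)}$ choices of the $e_j$.

Given the equalities, the last $m$ letters before each $\tau_j$ are copies, and the other letters are free. Each spliced history, and each window before $\tau_j$, consists of $m$ distinct free letters, up to reversal. Compare a spliced history with another of these words. They can carry the same free letter in the same position only if the other word is the window which continues along the old stretch. In that case they differ at the reversed letter. By (F3), each of the other $O(m)$ words sharing a letter with the spliced history equals it with probability at most $P^{-1/2}$. Each of the remaining $O(n)$ words equals it with probability $1/P$. So w.h.p. all spliced histories are new. Each of these words is also uniform, so w.h.p. none lies in $\Gamma(d_0)$, for any fixed $d_0$.

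Now consider the scores. The places depend only on the outcomes, so they are independent of the $(U,b)$ processes of the $J$ fresh games. By Lemma 1(a) and their separation, the values of $U$ at the $2J$ places $\beta_j$ and $(j,\tau_j)$ are asymptotically independent and stationary. Hence some pair agrees with probability at least $1-(1-c)^J-o(1)$, where $c>0$ is independent of $J$.

We show by induction that, until a pair agrees, the real game w.h.p. has these same values. Suppose that stretch $j$ starts with $U$ bounded in probability. Run its $(U,b)$ process independently of that of fresh game $j$ until they meet, and identically afterwards. By Lemma 1(a) they meet within $m$ steps w.h.p. At each new history use the column $wb$, with $w$ read from $y^j$. This column has the correct law given the past.

On arrival at $\beta_j$, the difference $\Delta$ between the new and old values of $U$ is bounded in probability. It stays constant while the game follows the old stretch. If $\Delta\ne0$, pick an agent whose halved-score offsets $\Delta_s$ are not all equal. There is a $U^*$ such that this agent chooses differently at $U^*$ and at $U^*+\Delta$:

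* if $\Delta_1$ is not maximal, take $U^*=0$;
* otherwise take $s$ with $\Delta_s\le\Delta_1-1$, and let $U^*$ put strategy $s$ one unit ahead of all the others.

At $U^*$, some column makes this agent decisive and the two outcomes different. By recurrence, the old stretch contains such a step within a time after $\beta_j$ which is bounded in probability. So $e_j$, and the value of $U$ which starts stretch $j+1$, are bounded in probability. This completes the induction.

With probability at least $1-(1-c)^J-o(1)$, the state therefore repeats within $J(n+m+1)$ steps, and the run never meets $\Gamma(d_0)$. By the separation, the periodic orbit contains at least $P^{1/2-\epsilon}$ distinct histories. Letting $J\to\infty$ proves the bounds on the period and shows that every $c_C=0$. Theorem 1 identifies the limit law. Lemma 3 with the tests $\pm D$ and $\pm(D^2-N)$ gives $\sigma^2\to N$. ∎

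## 5 Conclusion and Discussions

For a fixed population in the Full Strategy Space, the only obstruction to a uniform limit law at long memory is the time spent on short cycles. The three rules give the same demand statistics until a history repeats, and allocations containing inescapable short cycles are equally common under all three. The rules differ in whether those cycles are found. The deterministic game closes its orbit after visiting only $2^{m/2+o(m)}$ histories, and misses them. Tie-breaking coins alone supply enough branching to reach them. For the standard game the variance is therefore not self-averaging as $m\to\infty$, and averaging over allocations does not equalize the histories.

These results do not conflict with simulations of large populations. Under the coin-toss rule, locking onto a constant outcome has probability at most $2p$, because an agent who owns a permanently winning strategy eventually plays it. Our estimates are not uniform in $N$, and they say nothing about the regime $N\propto2^m$. They also use the independence of the columns, so they do not cover the Reduced Strategy Space in which the Crowd-Anticrowd formulae of [3] are derived.

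For the coin-toss rule we have shown that the weights in (5) are positive, but we have not computed them or shown that the limit law is unique. The difficulty is that a short cycle can hold the game for a time which depends on the scores, and then release it. It would be interesting to know whether a formula like (7) survives this effect.
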